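# Weights Separate the Dimensions of $\{0,\dots,n\}$-Valued Functions

Claude

*Autonomous unpublished manuscript*

Ben-David, Cesa-Bianchi, Haussler, and Long attached a notion of dimension to every "distinguisher" and showed that, for $\{0,\dots,n\}$-valued functions, all these notions agree within a factor $O(\log n)$. We ask whether they still agree when a shattered set is measured by its total weight, and whether a set shattered in one sense can be cut into few sets shattered in another. The answer is a dichotomy. For any two distinguishers, either every set shattered in the first sense is shattered in the second, or both the ratio of the weighted dimensions and the number of pieces are $\Theta(\log m)$ in the worst case on $m$ points. Three labels suffice for the second alternative to occur. For the Natarajan dimension, the graph dimension, and the pseudo-dimension we find the exact order in $n$ and $m$ together. As a consequence, when the cost of an error depends on the instance, the Natarajan dimension is the only member of the family whose finiteness characterizes learning at rate $O(1/t)$ from $t$ examples.

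## 1. INTRODUCTION

The difficulty of a learning problem is usually measured by the size of the largest set that the target class shatters. For binary functions there is one natural meaning of shattering. For functions with values in $\{0,\dots,n\}$ there are many, and Ben-David, Cesa-Bianchi, Haussler, and Long [3] organized them into one scheme. Each family $\Psi$ of maps from the labels to $\{0,1,*\}$ defines a $\Psi$-dimension, which characterizes learnability exactly when $\Psi$ tells every two labels apart. Such a family is called a distinguisher. The dimensions given by two distinguishers differ by a factor of at most $4.67\log_2(n+1)$.

Later work separated the members of this family by letting the number of labels grow [6, 4], and for arbitrary label sets the sample complexity is now known to be governed by a dimension from outside the scheme [19]. For a fixed number of labels the members are treated as interchangeable, and the scheme has been carried over to online and private learning [5] and to computable learning [11].

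The comparison in [3], however, concerns only the sizes of shattered sets. We ask whether it extends to the sets themselves. Given two distinguishers $\Phi$ and $\Psi$, is every $\Phi$-shattered set a union of boundedly many $\Psi$-shattered sets? If the points carry weights, does it at least contain a $\Psi$-shattered set with a fixed share of its weight? The second question arises as soon as errors on different instances have different costs, as in [22]. Between the uniform and nonuniform versions of one dimension both answers are positive, by the pigeonhole argument of [3, Theorem 7]. For two different distinguishers we know of no earlier treatment of either question.

Our main result (Theorem 7) settles both questions for every pair of distinguishers. The answers are positive only in the trivial case where each map of $\Phi$ extends, up to exchanging $0$ and $1$, to a map of $\Psi$. In every other case the loss on $m$ points is $\Theta(\log m)$, so the greedy covering algorithm is optimal up to a factor depending on $n$. For large $m$ the coefficient of $\log m$ lies between order $1/\log n$ and order $\log n$, and both extremes occur (Theorems 8 and 9). In particular, the weighted graph dimension can exceed the weighted Natarajan dimension by a factor of order $\log n\cdot\log(1+m/\log n)$, and by no more.

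This changes the answer to the central question of [3], namely which $\Psi$ characterize learning. With unit costs, the finiteness of the dimension of any distinguisher is equivalent to an expected error of $O(1/t)$ after $t$ examples. With arbitrary costs only the Natarajan dimension keeps this property (Theorem 13). Moreover, merging two of three labels can slow learning from $1/t$ to $(\log t)/t$ (Corollary 14).

Questions of the same shape, in which large good subsets are to be upgraded to a bounded partition, are familiar from Pisier's problem on Sidon sets and its combinatorial analogues [18]. The closest to ours is the comparison of the Hall ratio of a graph with its fractional chromatic number [8, 21]. From there we borrow the use of levels of different sizes and equal total weight. Our main tool is a random code in which each label carries information about all earlier levels, with priority for the earliest. Its purpose resembles that of priority encoding transmission [1], and its guarantee is a form of list decoding from erasures [12]. The difficulty is that one label, over a fixed alphabet, has to serve unboundedly many priority levels.

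Section 2 contains the combinatorial results. Section 3 applies them to learning with costs, and Section 4 draws two further consequences. Section 5 lists open problems. The sharpness results are proved in the appendices.

## 2. WEIGHTED GENERALIZATIONS OF THE VC-DIMENSION

Throughout, $Y=\{0,\dots,n\}$, $[m]=\{1,\dots,m\}$, $\log$ has base two, and
$$\ell=\log(n+1).$$
A *map* is a function $\psi:Y\to\{0,1,*\}$ that takes both of the values $0$ and $1$. Other functions play no part in shattering. A map *separates* two labels if it sends one to $0$ and the other to $1$. A family $\Psi$ of maps is a *distinguisher* if every two labels are separated by some member.

A set $S\subseteq Y^m$ *$\Psi$-shatters* $I\subseteq[m]$ if there are maps $\psi_i\in\Psi$, $i\in I$, such that every pattern in $\{0,1\}^I$ equals $(\psi_i(s_i))_{i\in I}$ for some $s\in S$. For weights $w:[m]\to[0,\infty)$ put $w(I)=\sum_{i\in I}w(i)$ and
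$$\Psi\text{-dim}_w(S)=\max\{w(I): S\ \Psi\text{-shatters } I\}.$$
Unit weights give the $\Psi$-dimension of [3], with the shattered indices taken to be distinct.

For distinguishers $\Phi$ and $\Psi$ we study two quantities.

- $\rho_m(\Phi,\Psi)$ is the least $\rho$ such that $\Phi\text{-dim}_w(S)\le\rho\cdot\Psi\text{-dim}_w(S)$ for all nonempty $S\subseteq Y^m$ and all $w$.
- $\chi_m(\Phi,\Psi)$ is the least $\chi$ such that, for all $S\subseteq Y^m$, every $\Phi$-shattered set is a union of $\chi$ sets that are $\Psi$-shattered.

Both are nondecreasing in $m$, since constant coordinates can be appended. We omit $(\Phi,\Psi)$ when it is clear.

### 2.1. *The Classical Distinguishers*

We use the four families singled out in [3].

- $\Psi_N$ (Natarajan dimension) consists of the maps that send one label to $0$, one to $1$, and the rest to $*$.
- $\Psi_G$ (graph dimension) consists of the indicators of single labels.
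- $\Psi_P$ (pseudo-dimension) consists of the indicators of the sets $\{y:y\ge\theta\}$, $1\le\theta\le n$.
- $\Psi_B$ consists of all maps that omit the value $*$.

### 2.2. *Elementary Bounds*

As in [3], write $\Phi\sqsubseteq\Psi$ if, for every $S$, each $\Phi$-shattered set is $\Psi$-shattered. Say that $\psi$ *refines* $\phi$ if it separates every pair that $\phi$ separates. Equivalently, $\psi$ or $1-\psi$ agrees with $\phi$ wherever $\phi\ne *$. Say that $\Psi$ *refines* $\Phi$ if each member of $\Phi$ is refined by a member of $\Psi$.

**THEOREM 1** [3, Lemma 3, Theorems 5 and 10]. *If $\Psi$ refines $\Phi$, then $\Phi\sqsubseteq\Psi$. Every distinguisher satisfies $\Psi_N\sqsubseteq\Psi\sqsubseteq\Psi_B$. Every $\Psi_B$-shattered set $I$ has a $\Psi_N$-shattered subset of size at least $|I|/(4.67\ell)$.*

**LEMMA 2.** *For all distinguishers $\Phi$ and $\Psi$,*
$$1\le\rho_m\le\chi_m=O\bigl(\ell\log(1+m/\ell)\bigr),$$
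*with an absolute constant.*

*Proof.* The set $S=Y^m$ gives $\rho_m\ge1$, and taking the heaviest set of a cover gives $\rho_m\le\chi_m$. Let $\lambda=4.67\ell$. Each point of a $\Phi$-shattered set is $\Psi$-shattered, so $\chi_m\le m$, which suffices if $m\le\lambda$. Otherwise, repeatedly remove a largest $\Psi$-shattered subset. By Theorem 1, at most $\lambda$ points remain after $\lceil\lambda\ln(m/\lambda)\rceil$ steps. Cover these by singletons. ∎

### 2.3. *A Code with Priorities*

The next lemma encodes a binary string at a collection of *sites*. Its content is that one excluded value for each symbol, on any heavy enough set of sites from level $c$ onward, confines the $c$th prefix of the string to a short list. The weight required does not depend on the number of levels.

**LEMMA 3.** *Let $K\ge1$, $N\ge D\ge1$, $q\ge2$, and $a\ge0$ be integers, and let $Q=\{0,\dots,q-1\}$. Let $V_1,\dots,V_K$ be disjoint sets of sites with $|V_c|=N_c=2^{c-1}N$, and give each $v\in V_c$ the weight $u(v)=1/N_c$. Let $k_1<\dots<k_K=m$ be positive integers with*
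$$k_c\le 2^{a+2}N_c/q, \tag{1}$$
*and call $(b_1,\dots,b_{k_c})$ the $c$-prefix of $b\in\{0,1\}^m$.*

*There are functions $g_v:\{0,1\}^m\to Q^D$, one for each site, with the following properties.*

1. *If $v\in V_c$, then $g_v(b)$ depends only on the $c$-prefix of $b$.*
2. *Let $J\subseteq V_c\cup\dots\cup V_K$ have $u(J)\ge a+774/D$, and let $\gamma_v\in Q^D$ for $v\in J$. The strings $b$ such that $g_v(b)$ differs from $\gamma_v$ in all $D$ places, for every $v\in J$, have fewer than $L=q^2\,2^{K+7}$ distinct $c$-prefixes.*

*Proof.* For each *stage* $c=1,\dots,K-a$ put
$$M_c=N_{c+a},\qquad V^c=V_{c+a}\cup\dots\cup V_K,\qquad x_{c,v}=M_c\,u(v)\quad(v\in V^c).$$
Then $0<x_{c,v}\le1$ and
$$\sum_{v\in V^c}x_{c,v}^2<2M_c. \tag{2}$$
By (1), the number of $c$-prefixes is at most $16^{M_c/q}\le4^{M_c}$.

A *slot* is a pair $(v,j)$ consisting of a site and an index $j\in[D]$. For each stage $c$, each $c$-prefix $\omega$, and each slot $(v,j)$ with $v\in V^c$, let $\omega$ *claim* the slot with probability $x_{c,v}/64$. Attach a uniformly random value in $Q$ to each claim. All these choices are independent. The $j$th symbol of $g_v(b)$ is the value attached by the shortest prefix of $b$ that claims $(v,j)$, and is $0$ if no prefix claims it. Property 1 is immediate. For property 2 we exclude two bad events.

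*Short prefixes leave room for longer ones.* Fix a stage $c$ and a $c$-prefix $\omega$, and write $x_v=x_{c,v}$. Call a slot *taken* if a prefix of $\omega$ from an earlier stage claims it. The slots of sites in $V^c$ are taken independently. Since $x_{c-i,v}=2^{-i}x_v$, each slot of $v$ is taken with probability at most $x_v/64$.

Let $B_\omega$ be the set of sites in $V^c$ with more than $D/2$ taken slots. Then
$$\Pr[v\in B_\omega]\le2^D(x_v/64)^{\lfloor D/2\rfloor+1}\le4^{-D}x_v.$$
By convexity, $2^{Dx_v}-1\le2^Dx_v$. Together with (2) this gives
$$\mathbf E\,2^{DM_cu(B_\omega)}\le\prod_{v\in V^c}\bigl(1+2^{-D}x_v^2\bigr)\le e^{M_c}.$$
Markov's inequality yields $\Pr[u(B_\omega)\ge6/D]\le(e/64)^{M_c}$. The sum of these probabilities over all stages and prefixes is at most $\sum_c(e/16)^{M_c}<1/2$, because the $M_c$ are distinct positive integers. So with probability greater than $1/2$,
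$$u(B_\omega)<6/D\quad\text{for every prefix $\omega$ of every stage.} \tag{3}$$

*Few prefixes avoid prescribed values.* A *test* at stage $c$ consists of a set $J\subseteq V^c$ with $774/D\le u(J)<775/D$ and vectors $\gamma_v\in Q^D$, $v\in J$. A $c$-prefix $\omega$ *passes* the test if $u(B_\omega)<6/D$ and $\omega$ does not claim any untaken slot $(v,j)$, $v\in J$, with the value $(\gamma_v)_j$.

Fix a test and condition on all choices made before stage $c$. Different $c$-prefixes now pass independently. Each site of $J\setminus B_\omega$ has at least $D/2$ untaken slots. Hence $\omega$ passes with probability at most
$$\exp\Bigl(-\frac D2\cdot\frac{M_c}{64q}\cdot\frac{768}{D}\Bigr)=e^{-6M_c/q}.$$
Since $e^6>256$ and $M_cL/q\ge256qN_K$, the probability that at least $L$ prefixes pass is at most
$$\bigl(16^{M_c/q}e^{-6M_c/q}\bigr)^L\le16^{-M_cL/q}\le2^{-1024qN_K}.$$
There are fewer than $2N_K$ sites, and every test has $|J|\le775N_K/D$. The number of tests over all stages is therefore at most
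$$K\cdot2^{2N_K}q^{775N_K}\le2^{778qN_K}.$$
With probability greater than $1/2$, every test is passed by fewer than $L$ prefixes. Fix an outcome for which this and (3) both hold.

Now take $c$, $J$, and $(\gamma_v)$ as in property 2. Deleting from $J$ the levels with index below $c+a$ removes weight at most $a$. What remains has weight at least $774/D$, so $c$ is a stage. Every site weighs at most $1/D$, so some subset of the remainder forms a test with the given $\gamma_v$. The $c$-prefix of every string described in property 2 passes this test. ∎

### 2.4. *Comparing Distinguishers*

All our examples use the same weighted coordinates. Given positive integers $D$ and $K$, let
$$m_{D,K}=D2^K(2^K-1)<D4^K.$$
Divide $[m_{D,K}]$ into consecutive intervals $U_1,\dots,U_K$, called *levels*, and put
$$|U_c|=2^{c-1}D2^K,\qquad w(i)=1/|U_c|\quad(i\in U_c). \tag{4}$$
The total weight is $K$. Prefixes are defined by $k_c=|U_1|+\dots+|U_c|$, so that $k_c<2|U_c|$.

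A *$\phi$-encoding* is a function $s:\{0,1\}^{m_{D,K}}\to Y^{m_{D,K}}$ such that $\phi(s(b)_i)=b_i$, and such that $s(b)_i$ depends only on the $c$-prefix of $b$ when $i\in U_c$. Its range $\{\phi\}$-shatters the set of all coordinates.

**LEMMA 4.** *Let the range of a $\phi$-encoding $s$ shatter $I$ by means of maps $\psi_i$, and let $\tau\ge1$. Let $T$ consist of the first $\tau$ elements of $I$, or all of them if there are fewer, and let $J=I\setminus T$. Then $w(T)\le\tau/(D2^K)$.*

*If $J\ne\emptyset$, there is a $c$ with $J\subseteq U_c\cup\dots\cup U_K$ and the following property. For every $\beta\in\{0,1\}^J$, the strings $b$ with $\psi_i(s(b)_i)=\beta_i$ for all $i\in J$ have at least $2^\tau$ distinct $c$-prefixes.*

*Proof.* The first claim follows from (4). Let $U_c$ contain the last element of $T$. Each of the $2^\tau$ patterns on $T$ occurs together with $\beta$, and the $c$-prefix determines the pattern on $T$. ∎

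**LEMMA 5.** *Let $q\ge2$, $Q=\{0,\dots,q-1\}$, and $a=\lceil\log q\rceil-1$. For each $g\in Q^D$ let $y_g^0$ and $y_g^1$ be labels with $\phi(y_g^0)=0$ and $\phi(y_g^1)=1$. Suppose that each $\psi\in\Psi$ has a bit $\beta_\psi$ and a vector $\gamma_\psi\in Q^D$ such that*
$$\beta_\psi\in\{\psi(y_g^0),\psi(y_g^1)\}\ \Longrightarrow\ g\text{ differs from }\gamma_\psi\text{ in all $D$ places.} \tag{5}$$
*Then for every $K$ there is a $\phi$-encoding whose range $S$ satisfies $\Psi\text{-dim}_w(S)\le2a+779/D$.*

*Proof.* Apply Lemma 3 with $V_c=U_c$. Condition (1) holds because $q\le2^{a+1}$. Define
$$s(b)_i=y^{\,b_i}_{g_i(b)}.$$
This is a $\phi$-encoding. Let $I$ be shattered by means of maps $\psi_i\in\Psi$, and apply Lemma 4 with $\tau=K+2a+9$. Then $2^\tau\ge L$ and $w(T)\le a+5/D$.

If $J\ne\emptyset$, prescribe the bit $\beta_{\psi_i}$ at each $i\in J$. By (5), for every string $b$ realizing this pattern, $g_i(b)$ differs from $\gamma_{\psi_i}$ in all places, for all $i\in J$. These strings have at least $L$ distinct $c$-prefixes. Lemma 3 therefore gives $w(J)<a+774/D$. ∎

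**COROLLARY 6.** *Let $\Psi$ be a distinguisher and $\phi$ a map that no member of $\Psi$ refines. For $D=1$ and every $K$ there is a $\phi$-encoding whose range $S$ satisfies $\Psi\text{-dim}_w(S)\le779\ell$.*

*Proof.* Let $(y_g^0,y_g^1)$, $g\in Q$, list the pairs in $\phi^{-1}(0)\times\phi^{-1}(1)$. There are at least two of them, since $\Psi$ is a distinguisher, and at most $(n+1)^2/4$. Each $\psi\in\Psi$ fails to separate some pair. Let $\gamma_\psi$ be the index of that pair, and let $\beta_\psi$ be a bit that $\psi$ does not take on it. Then (5) holds. Since $a\le2\ell-2$, Lemma 5 gives the bound $4\ell+775\le779\ell$. ∎

We can now prove the main result.

**THEOREM 7.** *For distinguishers $\Phi$ and $\Psi$ the following are equivalent:*

1. *$\Psi$ refines $\Phi$.*
2. *$\Phi\sqsubseteq\Psi$.*
3. *$\chi_m(\Phi,\Psi)$ is bounded in $m$.*
4. *$\rho_m(\Phi,\Psi)$ is bounded in $m$.*

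*If they hold, then $\rho_m=\chi_m=1$ for all $m$. If they fail, then for all $m$,*
$$\frac{\lfloor\log_4m\rfloor}{779\,\ell}\le\rho_m\le\chi_m=O\bigl(\ell\log(1+m/\ell)\bigr). \tag{6}$$

*Proof.* Theorem 1 gives $(1\Rightarrow2)$. Statement 2 says that $\chi_m=1$ for all $m$, which gives $(2\Rightarrow3)$. Lemma 2 gives $(3\Rightarrow4)$ and the upper bounds.

Suppose that statement 1 fails, and choose $\phi\in\Phi$ that no member of $\Psi$ refines. For $m\ge4$ apply Corollary 6 with $K=\lfloor\log_4m\rfloor$. The resulting set has fewer than $m$ coordinates, weighted $\Phi$-dimension $K$, and weighted $\Psi$-dimension at most $779\ell$. This proves the lower bound in (6), and hence $(4\Rightarrow1)$. ∎

In particular, the sufficient condition for $\Phi\sqsubseteq\Psi$ given in [3, Lemma 3] is also necessary for distinguishers. Our examples use the same $\phi$ in every coordinate, so the lower bound applies even to sets that are uniformly $\Phi$-shattered in the sense of [3].

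Neither side of (6) can be improved by more than a constant factor for large $m$. The upper bound is attained by the classical dimensions.

**THEOREM 8.** *Let $n\ge3$, $m\ge2$, and $\Lambda=\ell\log(1+m/\ell)$. Both $\rho_m(\Phi,\Psi)$ and $\chi_m(\Phi,\Psi)$ are given by the following table, with absolute implied constants.*

| | $\Psi=\Psi_N$ | $\Psi=\Psi_G$ | $\Psi=\Psi_P$ | $\Psi=\Psi_B$ |
|---|---|---|---|---|
| $\Phi=\Psi_N$ | $1$ | $1$ | $1$ | $1$ |
| $\Phi=\Psi_G$ | $\Theta(\Lambda)$ | $1$ | $\Theta(\log m)$ | $1$ |
| $\Phi=\Psi_P$ | $\Theta(\Lambda)$ | $\Theta(\Lambda)$ | $1$ | $1$ |
| $\Phi=\Psi_B$ | $\Theta(\Lambda)$ | $\Theta(\Lambda)$ | $\Theta(\Lambda)$ | $1$ |

*Proof.* In Appendix A. ∎

The lower bound is attained by two distinguishers that differ very little.

**THEOREM 9.** *Let $n\ge3$, and let $\Psi_*$ consist of the maps that take the value $*$ exactly once. Both $\rho_m(\Psi_B,\Psi_*)$ and $\chi_m(\Psi_B,\Psi_*)$ are $\Theta(1+(\log m)/\ell)$, with absolute implied constants.*

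*Proof.* In Appendix B. ∎

## 3. APPLICATIONS TO LEARNING

In this section $n$ is fixed. Let $X$ be countable, let $\mathcal F\subseteq Y^X$ be nonempty, and let $w:X\to[0,1]$ be a cost function known to the learner. The learner receives $t$ independent points from an unknown distribution $P$, labeled by an unknown $f\in\mathcal F$. It returns a function $h:X\to Y$, which may be random and need not lie in $\mathcal F$. Define
$$R_{\mathcal F}(t)=\inf_{\text{learners}}\ \sup_{P,f}\ \mathbf E\bigl[w(x)\,\mathbf 1\{h(x)\ne f(x)\}\bigr],$$
where $x$ is a fresh point drawn from $P$. Call $(\mathcal F,w)$ *fast* if $R_{\mathcal F}(t)=O(1/t)$.

Let $d_\Psi(t)$ be the supremum of $w(I)$ over the sets $I\subseteq X$ of at most $t$ points that $\mathcal F$ $\Psi$-shatters. Let $\Psi\text{-dim}_w(\mathcal F)=\sup_td_\Psi(t)$, and write $d_N$ for $d_{\Psi_N}$.

We first record that $d_N$ determines $R_{\mathcal F}$. This is a routine weighted version of the one-inclusion argument [14], in the form given by Haussler [13]. We apply it to each pair of labels in the way Long [17] treats $\{0,1,*\}$-valued classes. It uses the following shifting theorem.

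**THEOREM 10** [2, 9]. *For every finite $Z$ and $W\subseteq\{0,1\}^Z$ there is a downward closed $W^\circ\subseteq\{0,1\}^Z$ with $|W^\circ|=|W|$ whose projection on each $I\subseteq Z$ has at most as many elements as that of $W$.*

In particular, $W$ shatters the support of every member of $W^\circ$.

**LEMMA 11.** *For every $t\ge1$,*
$$\frac{d_N(t+1)-1}{2e(t+1)}\le R_{\mathcal F}(t)\le\binom{n+1}{2}\frac{d_N(t+1)}{t+1}.$$

*Proof.* Let $I$ be a nonempty $\Psi_N$-shattered set of at most $t+1$ points. Put mass $1/(t+1)$ on all but one of its points, and the remaining mass on that point. Draw the target uniformly from $2^{|I|}$ functions that witness the shattering. Each point of mass $1/(t+1)$ is the fresh point, and is absent from the sample, with probability at least $1/(e(t+1))$. In that event the learner errs with probability at least $1/2$. This gives the lower bound.

For the upper bound, first consider a finite $Z\subseteq X$ and a nonempty $W\subseteq\{0,1\}^Z$ whose shattered sets weigh at most $d$. For $A\subseteq W$, let $e_z(A)$ count the pairs in $A$ that differ only at $z$. This equals $|A|$ minus the size of the projection of $A$ on $Z\setminus\{z\}$. By Theorem 10,
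$$\sum_zw(z)e_z(A)\le\sum_zw(z)e_z(A^\circ)=\sum_{s\in A^\circ}w(\operatorname{supp}s)\le d|A|.$$
Let $s$ be drawn from a distribution $\mu$ on $W$, and predict each bit of $s$ from the others by choosing the likelier value. The expected total cost of the errors is
$$\int_0^1\sum_zw(z)\,e_z(\{s:\mu(s)>r\})\,dr\le d.$$
By the minimax theorem, some randomized rule for predicting each bit from the others has expected total cost at most $d$ for every $s\in W$. Fix an optimal such rule for each $W$.

The learner treats a point $x$ as follows. If $x$ is in the sample, it repeats the label. Otherwise, for each pair of labels $\{y,y'\}$, let $Z$ consist of $x$ and the sample points labeled $y$ or $y'$. The learner uses the rule for $W=\mathcal F|_Z\cap\{y,y'\}^Z$ to choose between $y$ and $y'$, choosing arbitrarily if no member of $W$ fits the sample. It outputs a label that wins all its comparisons, or $0$ if there is none. An error requires the true label to lose a comparison.

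Fix $t+1$ drawn points and let each in turn be the fresh one. For a given pair $\{y,y'\}$, the set $Z$ is the same in all turns where the fresh point has label $y$ or $y'$. The wrong choices for this pair in those turns therefore have expected total cost at most $d_N(t+1)$. Summing over the pairs and using exchangeability completes the proof. ∎

Costs raise no new issue about whether $R_{\mathcal F}(t)$ tends to zero. By Lemma 11, it does exactly when $\mathcal F$ has finite unweighted dimension on $\{x:w(x)\ge\varepsilon\}$ for every $\varepsilon>0$, and this can be tested with any distinguisher. The distinguishers differ in what they say about the rate.

**LEMMA 12.** *For every map $\phi\notin\Psi_N$ there is a fast pair $(\mathcal F,w)$ with $d_{\{\phi\}}(t)\ge\lfloor\log_4t\rfloor$ for all $t\ge1$. Conversely, every fast pair has $d_\Psi(t)=O(\log t)$ for every family $\Psi$ of maps.*

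*Proof.* No member of $\Psi_N$ refines $\phi$. For each $K$, take the set $S_K$ given by Corollary 6 for $\Psi_N$, on its own set of coordinates $X_K$ with the weights (4). Let $X$ be the disjoint union of the $X_K$. Let $\mathcal F$ consist of the functions that, for some $K$, agree with a member of $S_K$ on $X_K$ and equal $0$ elsewhere. The set $X_K$ is $\{\phi\}$-shattered, has fewer than $4^K$ points, and weighs $K$.

Let a nonempty finite $I$ be shattered by means of maps $\psi_x\in\Psi_N$. For each $x\in I$ choose a bit $\beta_x\ne\psi_x(0)$. A function realizing all these bits is nonzero throughout $I$, so $I$ lies in a single $X_K$. Fix $x\in I$. Every function realizing $\beta_x$ comes from $S_K$, so $S_K$ shatters $I\setminus\{x\}$. Thus $w(I)\le779\ell+1$, and the pair is fast by Lemma 11.

Conversely, a fast pair has bounded $d_N$ by Lemma 11. Also $d_\Psi(t)\le d_{\Psi_B}(t)\le\rho_t(\Psi_B,\Psi_N)\,d_N(t)$, which is $O(\log t)$ by Lemma 2. ∎

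Say that $\Psi$ *characterizes fast learning* if, for all $X$, $\mathcal F$, and $w$, the pair $(\mathcal F,w)$ is fast exactly when $\Psi\text{-dim}_w(\mathcal F)$ is finite. If only unit costs were allowed, every distinguisher would have this property, by Theorem 1 and Lemma 11. The following is the counterpart of [3, Theorem 18] for arbitrary costs.

**THEOREM 13.** *A family $\Psi$ of maps characterizes fast learning if and only if it is a distinguisher contained in $\Psi_N$. In that case $\Psi$-shattering is the same as Natarajan shattering.*

*Proof.* A distinguisher contained in $\Psi_N$ shatters the same sets as $\Psi_N$, so Lemma 11 applies. If $\Psi$ fails to separate two labels $y$ and $y'$, take $X$ infinite, unit costs, and $\mathcal F=\{y,y'\}^X$, as in [3, Lemma 17]. This class has $\Psi$-dimension $0$ and is not fast. If $\Psi$ contains a map outside $\Psi_N$, Lemma 12 gives a fast pair of infinite weighted $\Psi$-dimension. ∎

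### 3.1. *Reductions to Binary Problems*

For $\phi\in\Psi_B$ let $\phi\circ\mathcal F=\{\phi\circ f:f\in\mathcal F\}$. Reductions to such binary classes preserve learnability [3, Theorem 20], and with unit costs they preserve the rate $O(1/t)$. With arbitrary costs, each of them can lose a logarithm.

**COROLLARY 14.** *Let $n\ge2$ and $\phi\in\Psi_B$. If $(\mathcal F,w)$ is fast, then $R_{\phi\circ\mathcal F}(t)=O((\log t)/t)$. There is a fast pair for which $R_{\phi\circ\mathcal F}(t)=\Theta((\log t)/t)$.*

*Proof.* The sets shattered by $\phi\circ\mathcal F$ are those $\{\phi\}$-shattered by $\mathcal F$. Apply Lemma 12, and then apply Lemma 11 to the binary class. ∎

## 4. FURTHER APPLICATIONS

### 4.1. *Unions of Binary Classes*

Finite VC-dimension is preserved when one forms the unions of members of two classes [7]. A related lemma of Kerr and Li [16], following Huang and Ye [15], underlies the theory of independence sets in topological dynamics. In our terms, it says that a set shattered by the map "$0$ against $\{1,2\}$" has a subset of proportional size shattered by "$0$ against $1$" or by "$0$ against $2$." The next corollary shows that neither fact has a version for weights or for bounded partitions.

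**COROLLARY 15.** *For every $K$ there are $m<4^K$, weights on $[m]$ of total $K$, and families $\mathcal H_1,\mathcal H_2$ of subsets of $[m]$ with the following properties. Every subset of $[m]$ is a disjoint union $H_1\cup H_2$ with $H_j\in\mathcal H_j$. Every set VC-shattered by $\mathcal H_1$ or by $\mathcal H_2$ has weight $O(1)$, so $\Omega(K)$ such sets are needed to cover $[m]$.*

*Proof.* Take $n=2$. Let $\phi$ be the indicator of $\{1,2\}$, and let $\Psi$ consist of the indicators of $1$ and of $2$. Then $\Psi$ is a distinguisher and neither member refines $\phi$. Take $S$ from Corollary 6, and let $\mathcal H_j$ consist of the sets $\{i:s_i=j\}$ for $s\in S$. ∎

### 4.2. *The Number of Inequivalent Dimensions*

Call two distinguishers *equivalent* if their weighted dimensions are within a factor depending only on $n$. If only unit weights were allowed, there would be one equivalence class.

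**COROLLARY 16.** *For $n\ge2$ there are at least $2^{2^n-1}$ equivalence classes.*

*Proof.* There are $2^n-1$ maps in $\Psi_B$ that send the label $0$ to $0$. None is refined by another of them or by a member of $\Psi_N$. By Theorem 7, adding different sets of these maps to $\Psi_N$ gives inequivalent distinguishers. ∎

## 5. CONCLUSIONS AND OPEN PROBLEMS

The agreement among the $\Psi$-dimensions is a fact about the cardinalities of shattered sets. It extends to weights or to bounded partitions only in the trivial case, and otherwise fails by a factor $\Theta(\log m)$. For learning with costs, this singles out the Natarajan dimension.

We have found the coefficient of $\log m$, up to absolute constants, for the classical distinguishers and for one pair at the opposite extreme. We do not know a formula for an arbitrary pair, nor whether $\chi_m=O(\rho_m)$ always holds with an absolute constant. Our examples are random, and an explicit construction would be of interest. It also remains to determine which weighted dimension, if any, governs robust learning with costs.

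## APPENDIX A: PROOF OF THEOREM 8

The entries equal to $1$ follow from Theorem 1, and the upper bounds $O(\Lambda)$ follow from Lemma 2. We treat the other bounds in three lemmas.

**LEMMA 17.** *Both $\rho_m(\Psi_G,\Psi_P)$ and $\chi_m(\Psi_G,\Psi_P)$ are $\Theta(\log m)$, with absolute constants.*

*Proof.* Let $\phi$ be the indicator of the label $1$, and use the two pairs $(0,1)$ and $(2,1)$. No threshold separates both. Lemma 5 with $q=2$ and $D=1$ gives $\rho_m\ge\lfloor\log_4m\rfloor/779$.

For the upper bound, let $I$ be shattered by means of the indicators of labels $y_i$. Replace each entry $s_i$, $i\in I$, by $0$, $1$, or $2$ according as it is less than, equal to, or greater than $y_i$. The new set of vectors still $\Psi_G$-shatters $I$. Every subset of $I$ that it $\Psi_P$-shatters is $\Psi_P$-shattered by the original set. Now apply Lemma 2 with $n=2$. ∎

In the next two lemmas, $D\ge2$ is a power of two with $4^D\le n+1$, $K\ge1$, and $m\ge D4^K$.

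**LEMMA 18.** *Both $\rho_m(\Psi_G,\Psi_N)$ and $\rho_m(\Psi_P,\Psi_G)$ are at least $DK/779$.*

*Proof.* Use Lemma 5 with $q=2$, so that $a=0$. For (5), it is enough that each $\psi$ take some bit $\beta_\psi$ on at most one of the $2^D$ pairs. We then let $\gamma_\psi$ be the bitwise complement of the index of that pair, or any vector if there is no such pair.

For $(\Psi_G,\Psi_N)$, let $\phi$ be the indicator of $0$, let every $y_g^1$ be $0$, and let the $y_g^0$ be distinct nonzero labels. Each $\psi\in\Psi_N$ takes some bit only at a single nonzero label, and that label lies in at most one pair.

For $(\Psi_P,\Psi_G)$, let $\phi$ be the threshold at $2^D$, and choose $2^D$ disjoint pairs that it separates. Each $\psi\in\Psi_G$ takes the value $1$ on at most one pair. ∎

A threshold may take both values on a constant fraction of the pairs, so the remaining entry needs a different construction. We let nearby coordinates share the leading bits of their labels. To shatter two of them, the thresholds must then fix the shared bits.

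**LEMMA 19.** *$\rho_m(\Psi_B,\Psi_P)\ge DK/1561$.*

*Proof.* Use the coordinates and weights (4), and let $h=\min(K,\log D)$. For $0\le j\le h$, divide each level into consecutive intervals of length $D2^j$, called *$j$-blocks*.

For $1\le j\le h$, attach $D/2^j$ sites to each $j$-block. For this $j$, level $c$ has $|U_c|/4^j$ sites. Apply Lemma 3 to these sites with $q=2$, $a=2j$, and one symbol per site. Condition (1) reads $k_c\le2|U_c|$, which holds. Each site now carries a bit depending on $b$. The total $u$-weight of the sites of a block equals the $w$-weight of the block.

Define $s(b)_i$ by its binary expansion, most significant bits first:

- the site bits of the $h$-block containing $i$, then those of its $(h-1)$-block, and so on down to its $1$-block;
- the $D$ bits of $b$ in the $0$-block containing $i$;
- the bit $b_i$.

The expansion has a fixed length $\lambda\le2D$, so $s(b)_i\in Y$. This is a $\phi$-encoding for the parity map $\phi$. Let $I$ be shattered by its range by means of thresholds $\theta_i$, with corresponding maps $\psi_i$. We show that $w(I)\le1561/D$.

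Suppose that distinct $i,i'\in I$ lie in one $j$-block. Let $p(b)$ be the number formed by the site bits of the blocks of orders $h,\dots,j$ containing them. For $j=0$, let it be formed by all bits of the label but the last. If $b$ gives the pattern $(1,0)$ on $(i,i')$ and $b'$ gives $(0,1)$, then
$$s(b)_i>s(b')_i\quad\text{and}\quad s(b')_{i'}>s(b)_{i'}.$$
Hence $p(b)=p(b')$. Both patterns occur, so
$$p\text{ is constant on the strings that give $i$ and $i'$ different bits.} \tag{7}$$
For $j=0$ this is impossible, because $p(b)$ then determines both labels. Thus each $0$-block contains at most one element of $I$.

Apply Lemma 4 with $\tau=K+9$. Then $2^\tau=L$ and $w(T)\le5/D$. Assume $J\ne\emptyset$. Call an $h$-block *active* if it meets $J$. For $1\le j<h$, call a $j$-block *active* if it contains at least two elements of $J$. Let $W_j$ be the total weight of the active $j$-blocks.

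Within each active $h$-block, prescribe alternating bits along the elements of $J$. Start with $1$ if the first element has $\theta_i\ge2^{\lambda-1}$, and with $0$ otherwise. Consider the strings that realize this pattern. For $1\le j<h$, each active $j$-block contains two elements with different prescribed bits. By (7), its site bits are the same for all these strings. If $h=\log D$, the same holds for active $h$-blocks: their only site bit is the leading bit of the label, and the first prescribed bit fixes it.

These strings have at least $L$ distinct $c$-prefixes, where $c$ is given by Lemma 4, and all active blocks lie in levels $c,\dots,K$. Lemma 3, applied with the complements of the fixed bits, gives
$$W_j\le2j+774$$
in all the cases just listed. In the remaining case $j=h=K$, the same inequality holds because $W_h\le K$.

Assign each element of $J$ to the smallest active block containing it. Each half of an active block holds at most one element assigned to that block, since a half holding such an element is either inactive or a $0$-block. Therefore
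$$w(J)\le\sum_{j=1}^h\frac{2W_j}{D2^j}\le\frac2D\sum_{j\ge1}\frac{2j+774}{2^j}=\frac{1556}D.$$
Adding $w(T)$ proves the lemma. ∎

We now finish the proof of Theorem 8. Since $\Psi_N\sqsubseteq\Psi_G$ and $\Psi_P\sqsubseteq\Psi_B$, it suffices to prove $\rho_m=\Omega(\Lambda)$ for the three pairs in Lemmas 18 and 19. For $n\ge3$, in none of these pairs does the second family refine the first. If $\ell<4$ or $m<8$, the bound therefore follows from Theorem 7 and $\rho_m\ge1$.

Otherwise, let $D$ be the largest power of two not exceeding $\min(\ell/2,m/4)$, and let $K=\lfloor\log_4(m/D)\rfloor\ge1$. If $m\le2\ell$, then $DK\ge m/8=\Omega(\Lambda)$. If $m>2\ell$, then $D\ge\ell/4$ and $K\ge\frac14\log(1+m/\ell)$, so $DK\ge\Lambda/16$. ∎

## APPENDIX B: PROOF OF THEOREM 9

The family $\Psi_*$ is a distinguisher and does not refine $\Psi_B$. The lower bound follows from Theorem 7 and $\rho_m\ge1$. For the upper bound we use a theorem of Frankl.

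**THEOREM 20** [10]. *Let $\alpha=(\sqrt5-1)/2$. If any three members, not necessarily distinct, of a family of subsets of a $k$-set have at least $r$ common elements, then the family has at most $\alpha^r2^k$ members.*

Let $S$ shatter a set $I$ of size $k$ by means of maps $\phi_i\in\Psi_B$, and choose one vector for each of the $2^k$ patterns. Pick labels $z_i$, $i\in I$, independently and uniformly. The expected number of chosen vectors with $s_i\ne z_i$ for all $i\in I$ is
$$2^k\Bigl(\frac n{n+1}\Bigr)^k\ge2^ke^{-k/n}.$$
Fix labels for which at least this many vectors remain, and let $W\subseteq\{0,1\}^I$ be the set of their patterns.

By Theorem 10, $W$ shatters at least $|W|$ subsets of $I$, which is Pajor's lemma [20]. Each of these subsets is $\Psi_*$-shattered by $S$, by means of the maps obtained from $\phi_i$ by sending $z_i$ to $*$. Let $r$ be the least number of points of $I$ left uncovered by three of these subsets. Theorem 20, applied to their complements, gives $e^{-k/n}\le\alpha^r$. Hence $r\le2.1k/n$.

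The uncovered points again form a $\Psi_B$-shattered set, so the argument can be repeated. This gives
$$\chi_m\le3\Bigl(1+\frac{\log m}{\log(n/2.1)}\Bigr)=O\Bigl(1+\frac{\log m}{\ell}\Bigr).\qquad∎$$
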